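# Finite Completability of Multi-View Data: An Exact Count and a Deterministic Test for Every Sampling Pattern

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the completion of a matrix $U=[U_1|\cdots|U_q]$ whose views are built from shared, partially shared and private factors. For two views, this amounts to prescribing the ranks of $U_1$, $U_2$ and $U$. Ashraphijuo, Wang and Aggarwal proposed a counting condition as necessary and sufficient for finite completability in that case. We show that it is not sufficient, and we replace it by two results that hold for any number of views. The first is a deterministic polynomial-time test for arbitrary sampling patterns. Passing it is necessary for finite completability, and passing it with logarithmically many extra factors of each type is sufficient even for unique completability. The second is an exact counting condition for patterns in which each column has at most one surplus sample or is repeated often enough. We also give guarantees for random sampling. For two views, they match the necessary counts to first order once the numbers of factors grow faster than logarithmically.

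## I. Introduction

Many data sets record the same objects in several ways. Each group of measurements, or view, often has low rank, and its latent factors may be private or shared with other views [2], [3]. When entries are missing, the shared factors let samples from one view help complete another.

Optimization methods recover such data under incoherence and random sampling assumptions [4], [5]. A more basic question is whether the locations of the samples leave finitely many completions of a generic matrix. For one view, a Jacobian evaluated at a random point answers it [6], [7]. Combinatorial characterizations are available in ranks one [6] and two [8]. Pimentel-Alarcón, Boston and Nowak [9] gave a counting condition that takes one constraint from each column, and Tsakiris [10] gave sufficient conditions that use several. We know of no unconditional deterministic polynomial-time criterion for general patterns and ranks.

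Ashraphijuo, Wang and Aggarwal [1] extended the counting approach to two views. Their main theorem is stated as a characterization, but Section II gives a counterexample. We address three problems, for any number of views.

- **Problem (i): deterministic conditions for finite completability.** For every $n\times m$ pattern, Theorem 1 gives a polynomial-time condition that is necessary, and is sufficient after $O(\log(n+m))$ factors of each type are added. Theorem 2 gives an exact count for a class of patterns that includes the one-constraint-per-column setting of [1].
- **Problem (ii): the number of random samples needed.** Theorem 3 allows any number of samples per column above the rank of the view. The guarantee in [1] requires more than twice that rank.
- **Problem (iii): uniqueness.** Theorems 4 and 5 give a deterministic condition for uniqueness and show that the sufficient conditions of Theorems 1 and 3 already imply it.

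The closest work to Theorem 1 is that of Brakensiek, Chen, Dhar and Zhang [11]. For one view, they replace both generic factors by explicit subspace design codes. This gives a deterministic test that accepts every completable pattern, and they prove it exact assuming a positive answer to a question of Mason. We borrow their idea and prove an unconditional converse, which to our knowledge is new even for one view. The key step, Lemma 3, passes from a subspace inequality to generic scalar coefficients with an additive logarithmic loss. The comparison used in [11], [12] loses a term polynomial in the dimension. We do not obtain an exact criterion for all patterns.

Section II sets up the model. Section III proves the deterministic conditions, Section IV treats random sampling, and Section V treats uniqueness. Sections VI and VII contain numerical comparisons and conclusions.

## II. Problem Statement and a Motivating Example

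Let $U=[U_1|\cdots|U_q]\in\mathbb R^{n\times m}$, where $U_i$ has $m_i$ columns, and let $i(j)$ be the view of column $j$. Fix a family $\mathcal I$ of nonempty sets covering $[q]$, called *types*, and positive integer *multiplicities* $\mu=(\mu_I)_{I\in\mathcal I}$. There are $r=\sum_I\mu_I$ factors, of which $\mu_I$ have type $I$. Write $I(k)$ for the type of factor $k$. View $i$ uses the factors
$$K_i=\{k:i\in I(k)\},\qquad r_i=|K_i|.$$
We call $\mu$ *admissible* if $r\le n$ and $r_i\le m_i$ for all $i$, and we consider completability only at admissible multiplicities. For a number $\delta$, the vector $\mu+\delta$ has entries $\mu_I+\delta$.

The model consists of the products $U=VT$, where $V\in\mathbb R^{n\times r}$ has rank $r$, $T_{kj}=0$ for $k\notin K_{i(j)}$, and the $r_i\times m_i$ block $T_i$ belonging to view $i$ has rank $r_i$. For two views, put
$$\mu_{\{1\}}=r_1'=r-r_2,\qquad \mu_{\{2\}}=r_2'=r-r_1,\qquad \mu_{\{1,2\}}=r'=r_1+r_2-r,$$
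omitting types of multiplicity zero. The model is then exactly the set of matrices with the three ranks prescribed in [1].

A pattern $\Omega\subseteq[n]\times[m]$ samples the rows $\omega_j$ of column $j$. A *completion* is a matrix in the model that agrees with $U$ on $\Omega$. The pattern is *finitely* or *uniquely completable at $\mu$* if $VT$ has finitely many completions, or only one, for Lebesgue almost every $(V,T)$.

**Assumption 1.** Every surplus $e_j=|\omega_j|-r_{i(j)}$ is nonnegative.

This is necessary for finite completability. Otherwise some column can move within the span of its view without changing its samples.

As in [1], column $j$ gives $e_j$ *constraints*. Each constraint $c$ has a support $\omega_c$, made of the first $r_{i(j)}$ rows of $\omega_j$ and one further row of $\omega_j$. It also has the factor set $K_c=K_{i(j)}$. For a set $J$ of constraints, let $g(J)=|\bigcup_{c\in J}\omega_c|$, and let $J_I$ consist of those coming from views in $I$. Put
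$$s_I=\sum_{I'\supseteq I}\mu_{I'},\qquad D=\sum_I\mu_I(n-s_I).$$
For two views, [1, Theorem 2] asserts that, under Assumption 1, finite completability is equivalent to the existence of $D$ constraints, from distinct columns, whose subsets $J$ all satisfy
$$|J|\le r_1'\big(g(J_{\{1\}})-r_1\big)^++r_2'\big(g(J_{\{2\}})-r_2\big)^++r'\big(g(J)-r'\big)^+. \tag{1}$$

**Example 1.** Let $(r_1,r_2,r)=(1,2,2)$, and sample the entries marked $\times$:
$$\left[\begin{array}{c|ccc}\times&\times&\times&\times\\ -&\times&\times&\times\\ -&\times&\times&\times\end{array}\right].$$
Here $D=3$, and each of the last three columns gives one constraint. The right side of (1) equals $3$ for every nonempty set of them, so the condition holds. Yet $U_1$ can be any vector with the observed first entry in the plane spanned by $U_2$. There are infinitely many completions.

The restriction to distinct columns also defeats necessity. With the same ranks, a fully sampled $4\times3$ matrix has $D=5$ but only three columns.

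## III. Finite Completability

We first reduce the problem to the injectivity of a linear map and compare injectivity with an inequality for subspaces. We then derive the test for general patterns and the exact count.

### A. Geometry of the Basis

**Definition 1.** A *system* consists of finite-dimensional real spaces $W_I$ and $M_j$ and linear maps $A_{jI}:W_I\to M_j$. Given multiplicities $\nu$ and numbers $T_{kj}$, where $k$ ranges over the factors of $\nu$, define
$$X(T):\bigoplus_kW_{I(k)}\to\bigoplus_jM_j,\qquad (\phi_k)_k\mapsto\Big(\sum_kT_{kj}A_{jI(k)}\phi_k\Big)_j .$$
The system is *$\nu$-injective* if $X(T)$ is injective for some $T$, or equivalently for almost every $T$.

Call $V$ *regular* if all its minors are nonzero. Let $v_k$ be its columns, and put
$$S_i=\operatorname{span}\{v_k:k\in K_i\},\qquad S_I=\bigcap_{i\in I}S_i=\operatorname{span}\{v_k:I(k)\supseteq I\}.$$
The *system of $(\Omega,V)$* has
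$$W_I=\mathbb R^n/S_I,\qquad M_j=\mathbb R^{\omega_j}\big/\big(S_{i(j)}|_{\omega_j}\big).$$
The map $A_{jI}$ is induced by restriction if $i(j)\in I$, and is zero otherwise. Under Assumption 1, $S_{i(j)}$ restricts injectively to $\omega_j$, so $\dim M_j=e_j$.

The next lemma adapts the Jacobian criterion of [6], [7].

**Lemma 1.** Under Assumption 1, the following are equivalent:

(a) $\Omega$ is finitely completable at $\mu$.

(b) The system of $(\Omega,V)$ is $\mu$-injective for almost every $V$.

(c) It is $\mu$-injective for one regular $V$.

*Proof.* Let $F(V,T)=VT$, and let $F_\Omega$ record the sampled entries. Then $dF(\Phi,\Psi)=\Phi T+V\Psi$, where $\Psi$ has the support allowed for $T$. Take $V$ regular and each $T_i$ of rank $r_i$.

A pair in $\ker dF_\Omega$ is determined by $\Phi$. A given $\Phi$ occurs exactly when the classes $\phi_k\in W_{I(k)}$ of its columns form an element of $\ker X(T)$.

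The pair lies in $\ker dF$ exactly when these classes vanish. Indeed, if they vanish, column $j$ of $\Phi T+V\Psi$ lies in $S_{i(j)}$ and is zero on $\omega_j$, so it is zero. Conversely, $\Phi T=-V\Psi$ and $\operatorname{rank}T_i=r_i$ put column $k$ of $\Phi$ in $S_i$ for all $i\in I(k)$.

Thus $dF$ has the same rank at all these points, and
$$\operatorname{rank}dF-\operatorname{rank}dF_\Omega=\dim\ker X(T).$$
So (b) and (c) both say that the two generic ranks agree.

If they agree, every entry of $VT$ is algebraic over the sampled entries. Away from the zeros of the leading coefficients of these relations, each entry has finitely many possible values. If they differ, the constant rank theorem gives, through almost every point, a curve on which $F_\Omega$ is constant and $F$ is not. ∎

### B. Algebraic Independence

For a family $Y=(Y_I)$ of subspaces $Y_I\subseteq W_I$, write $A_jY=\sum_IA_{jI}Y_I$.

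**Definition 2.** For a real vector $\lambda$, a system *satisfies $H(\lambda)$* if
$$\sum_j\dim A_jY\ \ge\ \sum_I\lambda_I\dim Y_I\qquad\text{for all }Y. \tag{2}$$

A $\nu$-injective system satisfies $H(\nu)$, because $X(T)$ maps $\bigoplus_kY_{I(k)}$ into $\bigoplus_jA_jY$. Our converse rests on a lemma about polynomials. Its halving argument is inspired by rank concentration in identity testing [14], [15].

List the factors of each type in order, and obtain those of $\mu+\Delta$ by extending every list by $\Delta$. Write $k+l$ for the factor $l$ places after $k$. For each $j\in[m]$, let $\xi_j=(\xi_{kj})_k$ be variables indexed by the factors of $\mu$. Given numbers $t_{kj}$ indexed by the factors of $\mu+\Delta$, define the substitution
$$\sigma:\quad \xi_{kj}\longmapsto\sum_{l=0}^{\Delta}\pi_{kl}\,t_{k+l,j}. \tag{3}$$
The new variables $\pi_{kl}$ are common to all $j$.

**Lemma 2.** Let $\mathcal L$ be a real vector space of polynomials, all homogeneous of degree $d_j$ in $\xi_j$ for each $j$. If $\dim\mathcal L<2^{\Delta+1}$, then $\sigma$ is injective on $\mathcal L$ for almost every $t$.

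*Proof.* Injectivity is the nonvanishing of a minor that is polynomial in $t$, so it suffices to find one $t$. If $\dim\mathcal L\le1$, set $\pi_{k0}=1$ and all other $\pi_{kl}=0$, and choose $t$ outside the zeros of a generator. This covers $m=0$ and $\Delta=0$. For the remaining cases, we use induction on $m$.

Give the factors weights $w_k$ that are distinct powers of $d_m+2$ and increase along each list. The monomials $\xi_m^\alpha$ of degree $d_m$ then have distinct weights $w\cdot\alpha$. Expand $f=\sum_\alpha\xi_m^\alpha f_\alpha$, and put
$$\mathcal L_\alpha=\{f_\alpha:\ f\in\mathcal L,\ f_\beta=0\text{ whenever }w\cdot\beta<w\cdot\alpha\}.$$
Since $\sum_\alpha\dim\mathcal L_\alpha=\dim\mathcal L$, at most one $\mathcal L_\alpha$ has dimension at least $2^\Delta$.

Let $p=(\pi_{k0})_k$, and let $\sigma'$ be $\sigma$ with $p=0$. This is a substitution of the form (3) with parameter $\Delta-1$. By induction, fix the numbers $t_{kj}$ with $j<m$ so that $\sigma$ is injective on every $\mathcal L_\alpha$ and $\sigma'$ is injective on those of dimension below $2^\Delta$.

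We claim that the map
$$\bigoplus_\alpha\mathcal L_\alpha\to\mathbb R[\pi],\qquad (g_\alpha)\mapsto\sum_\alpha p^\alpha\sigma(g_\alpha) \tag{4}$$
is injective. If the sum vanishes, so does its part of degree $d_m$ in $p$, which is $\sum_\alpha p^\alpha\sigma'(g_\alpha)$. Hence every $\sigma'(g_\alpha)$ vanishes, and $g_\alpha=0$ with at most one exception. The sum then has at most one term, and injectivity of $\sigma$ removes the exception.

Now set $t_{km}=\eta^{w_k}$ with $\eta\to0$, so that $\sigma(\xi_{km})=\eta^{w_k}(p_k+O(\eta))$. Choose a basis of $\mathcal L$ whose lightest terms $\xi_m^\alpha f_\alpha$ supply bases of the spaces $\mathcal L_\alpha$. For each basis element,
$$\eta^{-w\cdot\alpha}\sigma(f)\longrightarrow p^\alpha\sigma(f_\alpha).$$
These limits are independent by (4). The images $\sigma(f)$ are therefore independent for small $\eta\ne0$. ∎

We can now reverse the implication from injectivity to (2). The Appendix shows that the loss has the best possible order for general systems.

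**Lemma 3.** Suppose $\dim M_j\le e$ for all $j$, where $e\ge1$. A system that satisfies $H(\mu+\lfloor\log_2e\rfloor)$ is $\mu$-injective.

*Proof.* Put $\Delta=\lfloor\log_2e\rfloor$, and suppose the system is not $\mu$-injective. Then there is a nonzero polynomial vector $\phi(\xi)$ with $X(\xi)\phi(\xi)=0$. Block $j$ of $X(\xi)$ is linear in $\xi_j$ and involves no other variables. We may therefore replace $\phi$ by a nonzero component that is homogeneous in every $\xi_j$.

Let $Y_I$ be the span of all coefficients of the $\phi_k$ with $I(k)=I$. From now on, work in the smaller system with spaces $Y_I$ and $A_jY$. Differentiating in $\xi_{kj}$ gives
$$\iota_jA_{jI(k)}\phi_k(\xi)=-X(\xi)\,\frac{\partial\phi}{\partial\xi_{kj}}(\xi), \tag{5}$$
where $\iota_j$ is the inclusion of block $j$.

Each space $\mathcal L_{kj}=\{y(A_{jI(k)}\phi_k):y\in(A_jY)^*\}$ has dimension at most $e<2^{\Delta+1}$. By Lemma 2, choose $t$ so that $\sigma$ is injective on all of them and $\phi$ is nonzero at $\xi_{kj}=t_{kj}$. The map $X(t)$, with multiplicities $\mu+\Delta$, has a nonzero kernel: pad this value of $\phi$ with zeros.

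We show that $X(t)$ is also surjective. For every value of $\pi$, the point $\xi$ given by (3) satisfies
$$X(\xi)\psi=X(t)\psi',\qquad \psi'_h=\sum_{k+l=h}\pi_{kl}\psi_k .$$
Thus $\operatorname{im}X(\xi)\subseteq\operatorname{im}X(t)$. Let $(y_j)$ annihilate $\operatorname{im}X(t)$. By (5), $\sigma$ sends each polynomial $y_j(A_{jI(k)}\phi_k)$ to zero, so these polynomials are zero. Taking coefficients shows that $y_j$ vanishes on $A_jY$, that is, $y_j=0$.

A surjection with nonzero kernel gives
$$\sum_j\dim A_jY<\sum_I(\mu_I+\Delta)\dim Y_I,$$
contrary to $H(\mu+\Delta)$. ∎

### C. A Test for Every Sampling Pattern

Condition (2) still involves a generic $V$ and infinitely many subspaces. To remove both, we allow each $T_{kj}$ to be a $b\times b'$ matrix. Then $\phi_k$ is a row of $b$ vectors of $W_{I(k)}$, and block $j$ of $X(T)\phi$ is the row $\sum_k(A_{jI(k)}\phi_k)T_{kj}$ of $b'$ vectors of $M_j$.

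Number the factors so that each type occupies an interval. Let $B_{kj}(b,b')$ be the integer matrix with entries
$$\binom{kb+u}{v}j^{\,kb+u-v},\qquad 0\le u<b,\quad 0\le v<b'.$$
These are the Taylor coefficients of $z^{kb+u}$ at $z=j$. Part (b) of the next lemma uses the Wronskian argument of Guruswami and Kopparty [13].

**Lemma 4.** Consider a system and multiplicities $\nu$.

(a) If $X(T)$ is injective for some $b\times b'$ blocks, then $H(\nu b/b')$ holds.

(b) If $H(\nu)$ holds and $b'-b\ge\sum_I\dim W_I$, then $X(T)$ is injective for $T_{kj}=B_{kj}(b,b')$.

*Proof.* Part (a) is the dimension count given after Definition 2.

For (b), a nonzero kernel element gives vector polynomials
$$f_I(z)=\sum_{k:\,I(k)=I}\ \sum_{u<b}\phi_{ku}z^{kb+u},$$
not all zero, such that $\sum_IA_{jI}f_I$ vanishes to order at least $b'$ at $z=j$. Let $Y_I$ be the span of the coefficients of $f_I$, and let $y=\sum_I\dim Y_I$. The coordinates of the $f_I$ in bases of the $Y_I$ are $y$ linearly independent polynomials, since different types use disjoint exponents. Their Wronskian $P$ is nonzero.

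By multilinearity, the exponents in $P$ differ by at most $\sum_I(\nu_Ib-1)\dim Y_I$. So $P$ has fewer than $b\sum_I\nu_I\dim Y_I$ nonzero roots, counted with multiplicity.

At $z=j$, there are $\dim A_jY$ independent combinations of our polynomials that vanish to order at least $b'$. Their first $y-1$ derivatives vanish to order at least $b$. Hence $P$ vanishes at $j$ to order at least $b\dim A_jY$. Summing over $j$ contradicts $H(\nu)$. ∎

We will replace $V$ and $T$ one at a time, so we let them have different multiplicities on the same types. Let $V$ have $a'\times a$ blocks $V_{xk}$, $x\in[n]$. Let $T$ have $b\times b'$ blocks $T_{kj}$, equal to zero unless $i(j)\in I(k)$. Consider the block equations
$$(\Phi T+V\Psi)_{xj}=0\qquad\text{for }(x,j)\in\Omega. \tag{6}$$
Here $\Phi$ has $a'\times b$ blocks, and $\Psi$ has $a\times b'$ blocks with $\Psi_{kj}=0$ unless $i(j)\in I(k)$. A solution is *trivial* if it equals $(V\Theta,-\Theta T)$, where $\Theta$ has $a\times b$ blocks and $\Theta_{k'k}=0$ unless $I(k)\subseteq I(k')$.

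**Definition 3.** The pair $(V,T)$ is *rigid* if

- (R1) no nonzero solution of (6) has $\Phi=0$;
- (R2) no nonzero solution has $\Psi=0$;
- (R3) every solution is trivial.

The matrix $V$ defines two *column systems*. In the first, $W_I=\mathbb R^{na'}$ and $M_j$ is the coordinate space of the block rows $\omega_j$. The map $A_{jI}$ is restriction if $i(j)\in I$, and zero otherwise. The second is a quotient of the first. We divide $W_I$ by the span of the columns of $V$ whose type contains $I$, and $M_j$ by the span of the restricted columns whose type contains $i(j)$. For regular scalar $V$, this is the system of $(\Omega,V)$.

The matrix $T$ defines two *row systems*, whose blocks are indexed by $x\in[n]$. In the first, $W_I$ consists of the row vectors in $\mathbb R^{mb'}$ supported on the views in $I$. The space $M_x$ is the coordinate space of the block columns sampled in row $x$, and $A_{xI}$ is restriction. For the second, we divide $W_I$ by the span of the rows of $T$ whose type is contained in $I$, and $M_x$ by the span of all restricted rows of $T$.

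**Lemma 5.** Let $(V,T)$ be rigid, and let $V'$ and $T'$ have any multiplicities and block sizes.

(a) $(V,T')$ is rigid if and only if the blocks $T'_{kj}$ make $X$ injective for both column systems of $V$.

(b) $(V',T)$ is rigid if and only if the blocks $(V'_{xk})^{\mathsf T}$ make $X$ injective for both row systems of $T$.

*Proof.* Property (R1) depends only on $V$ and $\Omega$, so it holds for $(V,T')$. Injectivity for the first column system is (R2).

A matrix $\Phi$ extends to a solution of (6) exactly when the classes of its columns lie in the kernel for the second column system. These classes vanish exactly when $\Phi=V\Theta$ for an allowed $\Theta$. In that case, subtracting the trivial solution and applying (R1) gives $\Psi=-\Theta T'$. So injectivity for the second system is (R3).

For (b), property (R2) depends only on $T$ and $\Omega$, and injectivity for the first row system is (R1). Injectivity for the second says that every solution has $\Psi=-\Theta T$ for an allowed $\Theta$. Given (R2), this is (R3). ∎

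**Definition 4.** Put $N=\max\{n,m\}$ and
$$a=N^3,\quad a'=N^3+N^2,\qquad b=2N^6,\quad b'=2N^6+2N^5.$$
For admissible $\nu$, let $V^*_{xk}=B_{kx}(a,a')^{\mathsf T}$. Let $T^*_{kj}=B_{kj}(b,b')$ if $i(j)\in I(k)$, and zero otherwise. In both cases $k$ ranges over the factors of $\nu$. The pattern *passes the test at $\nu$* if $(V^*,T^*)$ is rigid.

The following is our main result for unrestricted patterns.

**Theorem 1.** Let $\Omega$ be any pattern, with any number of views, and put $\Delta_N=\lfloor4\log_2N\rfloor+3$.

(a) If $\Omega$ is finitely completable at $\nu$, it passes the test at $\nu$.

(b) If $\Omega$ passes the test at $\mu+\Delta_N$, it is finitely completable at $\mu$. Moreover, the system of $(\Omega,V)$ is $(\mu+1)$-injective for almost every $V$ with multiplicities $\mu$.

(c) The test can be carried out deterministically in time polynomial in $N$.

*Proof.* (a) Take a generic scalar pair $(V,T)$ with multiplicities $\nu$. By the proof of Lemma 1, every solution of (6) has $\Phi T+V\Psi=0$ and $\Phi=V\Theta$ for an allowed $\Theta$. Since $V$ has full column rank and $T$ has full row rank, the pair is rigid.

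By Lemma 5, both row systems of $T$ satisfy $H(\nu)$. They have $\sum_I\dim W_I\le|\mathcal I|m\le N^2=a'-a$. Lemmas 4(b) and 5 show that $(V^*,T)$ is rigid.

Both column systems of $V^*$ therefore satisfy $H(\nu)$. They have $\sum_I\dim W_I\le|\mathcal I|na'\le2N^5=b'-b$. The same lemmas show that $(V^*,T^*)$ is rigid. The blocks set to zero in $T^*$ play no role, because $A_{jI(k)}=0$ there.

(b) Put $\nu=\mu+\Delta_N$. We have $a/a'=b/b'=N/(N+1)$ and $\nu_I\le N$. So by Lemmas 5 and 4(a), both column systems of $V^*$ satisfy $H(\nu-1)$. Their spaces $M_j$ have dimension at most $na'\le2N^4$, and
$$\nu-1=(\mu+1)+\lfloor\log_2(2N^4)\rfloor .$$
By Lemma 3, both systems are $(\mu+1)$-injective. Hence $(V^*,T)$ is rigid for some scalar $T$ with multiplicities $\mu+1$.

By Lemmas 5 and 4(a) again, both row systems of this $T$ satisfy $H(\nu-1)$. Their spaces $M_x$ have dimension at most $N$, so both are $\mu$-injective by Lemma 3. Thus $(V,T)$ is rigid for almost every scalar $V$ with multiplicities $\mu$.

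Property (R1) gives Assumption 1. The second column system of $V$ is $(\mu+1)$-injective, and hence $\mu$-injective. Lemma 1 completes the proof.

(c) The equations (6) and a spanning set of the trivial solutions are given by integer matrices of polynomial size and bit length. Gaussian elimination decides (R1)–(R3). ∎

**Remark 1.** For one view, let $r^*$ be the largest rank at which $\Omega$ is finitely completable, and let $\hat r$ be the largest at which it passes the test (zero if there is none). Then $\hat r-\Delta_N\le r^*\le\hat r$. So $r^*$ can be approximated within an additive $O(\log N)$ in deterministic polynomial time. The exponent is large, and we make no claim of practicality.

### D. An Exact Count

Call $\Omega$ *simple* if, for every column $j$, either $e_j\le1$ or at least $r_{i(j)}$ columns of the same view have the sampling set $\omega_j$. The second alternative permits blocks of missing data with any number of samples per column.

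For a set $J$ of constraints, define
$$\rho(J)=\min_{\Pi}\sum_{Q\in\Pi}\big(g(Q)-s(Q)\big),\qquad s(Q)=\Big|\bigcap_{c\in Q}K_c\Big|, \tag{7}$$
where $\Pi$ ranges over the partitions of $J$, and $\rho(\emptyset)=0$.

For regular $V$, each constraint $c$ determines, up to scale, a nonzero vector $u_c$ supported on $\omega_c$ and orthogonal to $v_k$ for all $k\in K_c$. The next lemma is a case of the generic intersection formula (see [16]). We include a direct proof.

**Lemma 6.** For almost every $V$, the vectors $u_c$, $c\in J$, have rank $\rho(J)$.

*Proof.* The vectors indexed by $Q$ are supported on $g(Q)$ rows. They are orthogonal to $s(Q)$ columns of $V$ that are independent on those rows. Hence the rank is at most $\rho(J)$.

For the converse, take $V$ at which every set of the $u_c$ has its generic rank. Partition $J$ into the connected components of their linear matroid. Ranks add over components, so it suffices to show that a component $Q$ has rank at least $g(Q)-s(Q)$.

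Let $z$ be supported on $\bigcup_{c\in Q}\omega_c$ and orthogonal to all $u_c$, $c\in Q$. Then $z=V\tau_c$ on $\omega_c$ for some $\tau_c$ supported on $K_c$.

On a circuit $C\subseteq Q$, write the dependence as $\sum_{c\in C}y_c=0$. Here $y_c$ is a nonzero multiple of $u_c$ that varies smoothly with $V$ near the chosen point. Differentiating $y_c^{\mathsf T}V\tau_c=0$ with $\tau_c$ fixed gives
$$y_c^{\mathsf T}\dot V\tau_c=-\dot y_c^{\mathsf T}V\tau_c=-\dot y_c^{\mathsf T}z .$$
The right sides sum to zero for every $\dot V$, so $\sum_{c\in C}y_c\tau_c^{\mathsf T}=0$. A circuit has only one dependence up to scale, so $\tau_c$ is constant on $C$. By connectedness, it is constant on $Q$.

The common value is supported on $\bigcap_{c\in Q}K_c$. The possible vectors $z$ therefore form a space of dimension at most $s(Q)$, as required. ∎

We use the matroid partition theorem [17]. A set splits into independent sets of matroids with rank functions $\rho_1,\dots,\rho_r$ if and only if each of its subsets $J$ has $|J|\le\sum_k\rho_k(J)$. A largest such set can be found in polynomial time from independence tests.

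**Theorem 2.** Let $\Omega$ be simple and satisfy Assumption 1. It is finitely completable at $\mu$ if and only if there is a set $J^*$ of $D$ constraints such that
$$|J|\le\sum_I\mu_I\,\rho(J_I)\qquad\text{for all }J\subseteq J^*. \tag{8}$$
The constraints need not come from distinct columns. The condition can be decided in deterministic polynomial time.

*Proof.* Take $V$ generic. The vectors $u_c$ of column $j$ form a basis of $M_j^*$. So $X(T)$ has a domain of dimension $D$, and one row
$$\phi\mapsto\sum_{k\in K_c}T_{kj}\,u_c^{\mathsf T}\phi_k$$
for each constraint $c$ of column $j$.

Giving every constraint its own variables $T_{kc}$ does not change the generic rank. For $e_j\le1$, this only renames variables. For a class of at least $r_i$ identically sampled columns of view $i$, the rows span $M_j^*\otimes\mathbb R^{K_i}$ both before and after the change.

Now expand the minor on $D$ rows $J^*$ along the $r$ blocks of columns. Its terms correspond to partitions of $J^*$ into sets $J^k\subseteq J^*_{I(k)}$ of sizes $n-s_{I(k)}$. Different partitions give different monomials in the $T_{kc}$. A term is nonzero exactly when each family $(u_c)_{c\in J^k}$ is independent. Any partition into such independent sets has the required sizes, since $|J^k|\le n-s_{I(k)}$ and these bounds sum to $D$.

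By Lemma 6 and the partition theorem, the minor is nonzero exactly when (8) holds. Lemma 1 gives the characterization.

It remains to test independence. By (7), a set $J$ is independent exactly when $|Q|\le g(Q)-s(Q)$ for all nonempty $Q\subseteq J$. With $\tilde\omega_c=\omega_c\sqcup([r]\setminus K_c)$, this reads $|\bigcup_{c\in Q}\tilde\omega_c|\ge|Q|+r$. By Hall's theorem, it holds exactly when the sets $\tilde\omega_c$ have distinct representatives after $r$ copies of any one of them are added. This takes $|J|$ bipartite matching computations. ∎

**Remark 2.** For two views, (8) becomes
$$|J|\le r_1'\rho(J_{\{1\}})+r_2'\rho(J_{\{2\}})+r'\rho(J).$$
Condition (1) omits the minimum over partitions. Its last term also subtracts only $r'$, even when all constraints come from one view. In Example 1, the three constraints have $\rho=1$, so (8) would require $3\le2$.

## IV. Probabilistic Guarantees for Finite Completability

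We first show that it is enough to verify (2) in expectation. The proof combines a scaling argument from the theory of Brascamp–Lieb inequalities [18] with the matrix Chernoff bound [19]. That bound concerns independent positive semidefinite $d\times d$ matrices of norm at most one, whose expected sum is at least $\lambda$ times the identity. For $0\le\delta\le1$, the least eigenvalue of their sum is at most $(1-\delta)\lambda$ with probability at most $d\exp(-\delta^2\lambda/2)$.

**Lemma 7.** Fix the spaces $W_I$. Let the maps $A_j=(A_{jI})_I:\bigoplus_IW_I\to M_j$ be independent and random, with finitely many outcomes. Suppose that
$$\sum_j\mathbb E\dim A_jY\ge\sum_I\lambda_I\dim Y_I\qquad\text{for all }Y.$$
Put $w=\sum_I\dim W_I$, and let $L\ge\ln(w/\epsilon)$. If $0\le\nu_I<\lambda_I-\sqrt{2L\lambda_I}$ for all $I$, then $H(\nu)$ holds with probability at least $1-\epsilon$.

*Proof.* Decrease $\lambda$ slightly, keeping the bound on $\nu$, so that the assumed inequality has a surplus of at least $\eta>0$ for every nonzero $Y$. Choose coordinates, and represent each outcome of $A_j$ by a matrix of full row rank with the same kernel. On block-diagonal matrices $Q=\bigoplus_IQ_I\succeq\mathrm{Id}$, consider
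$$\Gamma(Q)=\sum_j\mathbb E\ln\det(A_jQA_j^{\mathsf T})-\sum_I\lambda_I\ln\det Q_I .$$

We claim that $\Gamma$ attains its minimum. Take any sequence with $\|Q\|\to\infty$. Write its eigenvalues as $\theta_1\ge\dots\ge\theta_w$, and set $\theta_{w+1}=1$. Pass to a subsequence along which orthonormal eigenvectors, each lying in one $W_I$, converge. Let $Y^{(h)}$ be the family spanned by the first $h$ limit vectors.

Apply the Cauchy–Binet formula in the eigenbasis. For each outcome of $A_j$, keep only the term indexed by the greedy basis among the images of the limit vectors. Its minor stays bounded away from zero, so
$$\ln\det(A_jQA_j^{\mathsf T})\ge\sum_{h=1}^w\dim\big(A_jY^{(h)}\big)\ln\frac{\theta_h}{\theta_{h+1}}-O(1).$$
Also, $\ln\det Q_I=\sum_h\dim Y_I^{(h)}\ln(\theta_h/\theta_{h+1})$. Therefore $\Gamma(Q)\ge\eta\ln\theta_1-O(1)\to\infty$, which proves the claim.

Let $Q$ be a minimizer, and let $P_j$ be the orthogonal projection onto the row space of $A_jQ^{1/2}$. For a unit vector $u\in W_I$, the direction $Q^{1/2}uu^{\mathsf T}Q^{1/2}$ is feasible. The derivative in that direction is nonnegative, so $\sum_j\mathbb E\,u^{\mathsf T}P_ju\ge\lambda_I$.

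Apply the Chernoff bound to each diagonal block, with $\delta=\sqrt{2L/\lambda_I}$. With probability at least $1-\epsilon$, we have $\sum_j(P_j)_{II}\succeq\nu_I\,\mathrm{Id}$ for all $I$. On this event, take any $Y$, and let $R$ be the orthogonal projection onto $Q^{-1/2}\bigoplus_IY_I$. Since $R$ is block diagonal,
$$\sum_j\dim A_jY=\sum_j\operatorname{rank}(P_jR)\ge\sum_j\operatorname{tr}(P_jR)\ge\sum_I\nu_I\dim Y_I .\qquad∎$$

The next theorem trades the number of columns against the number of samples in each.

**Theorem 3.** Let $r<n$ and $0<\epsilon<1$. Sample each column of view $i$ on an independent, uniformly random set of $\ell_i\ge r_i$ rows. Put
$$e=\max\{1,\ell_1-r_1,\dots,\ell_q-r_q\},\qquad L=\ln(n|\mathcal I|/\epsilon),$$
$$\lambda_I=\Big(\sqrt{\mu_I+1+\lfloor\log_2e\rfloor}+\sqrt{2L}\Big)^2,\qquad \Lambda_i=\sum_{I\ni i}\lambda_I .$$
Suppose that $m_i\ge\Lambda_i$ for all $i$, and that for every $G\subseteq[q]$,
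$$\sum_{i\in G}m_i(\ell_i-r_i)\ \ge\ (n-r)\sum_{I\subseteq G}\lambda_I+\sum_{i\in G}(r-r_i)\Lambda_i . \tag{9}$$
Then, with probability at least $1-\epsilon$, the system of $(\Omega,V)$ is $(\mu+1)$-injective for some regular $V$. In particular, $\Omega$ is then finitely completable at $\mu$.

*Proof.* Give type $I$ a demand $\lambda_I$, and give view $i$ a supply $[m_i(\ell_i-r_i)-(r-r_i)\Lambda_i]/(n-r)$. By (9) and the max-flow min-cut theorem, each type can be served by its own views. So there are $\lambda_{iI}\ge0$ with $\sum_{i\in I}\lambda_{iI}=\lambda_I$ such that the numbers $\alpha_i=\Lambda_i/m_i$ and $\beta_i=\sum_{I\ni i}\lambda_{iI}/m_i$ satisfy
$$0\le\beta_i\le\alpha_i\le1,\qquad \ell_i\ge(1-\alpha_i)r_i+(\alpha_i-\beta_i)r+\beta_in. \tag{10}$$

Fix a regular $V$ with column span $S$. Given $Y$, let $\tilde Y_I\subseteq\mathbb R^n$ be the preimage of $Y_I$, and put
$$Z_i=S_i+\sum_{I\ni i}\tilde Y_I,\qquad z_i'=\dim\big((Z_i\cap S)/S_i\big),\qquad z_i''=\dim\big((Z_i+S)/S\big).$$
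For a column $j$ of view $i$, we have $\dim A_jY=\dim(Z_i|_{\omega_j})-r_i$.

Let $h_i(\ell)$ be the expectation of this quantity when $\ell$ rows are sampled. By submodularity of rank, its piecewise linear extension is nondecreasing and concave. Regularity of $V$ gives
$$h_i(r_i)=0,\qquad h_i(r)\ge z_i',\qquad h_i(n)=z_i'+z_i''.$$
Hence (10) implies $h_i(\ell_i)\ge\alpha_iz_i'+\beta_iz_i''$.

The space $(\tilde Y_I\cap S)/S_I$ embeds in $\bigoplus_{i\in I}(Z_i\cap S)/S_i$. The space $(\tilde Y_I+S)/S$ lies in $(Z_i+S)/S$ for every $i\in I$. Thus $\dim Y_I\le\sum_{i\in I}z_i'+\min_{i\in I}z_i''$, and
$$\sum_j\mathbb E\dim A_jY\ge\sum_I\Big(\lambda_I\sum_{i\in I}z_i'+\sum_{i\in I}\lambda_{iI}z_i''\Big)\ge\sum_I\lambda_I\dim Y_I .$$

Put $\nu=\mu+1+\lfloor\log_2e\rfloor$. Then $\lambda_I-\sqrt{2L\lambda_I}=\sqrt{\lambda_I\nu_I}>\nu_I$. Lemma 7 gives $H(\nu)$ with probability at least $1-\epsilon$. Lemmas 3 and 1 finish the proof. ∎

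For two views, the same inequalities are necessary when $\lambda$ is replaced by $\mu$.

**Proposition 1.** Suppose a pattern with $\ell_i$ samples in each column of view $i$ is finitely completable at $\mu$. If $q=2$, then (9) holds with $\mu_I$ and $r_i$ in place of $\lambda_I$ and $\Lambda_i$. For every $q$, it holds with these replacements and its last sum omitted.

*Proof.* By Lemma 1, $X(T)$ is generically injective. It maps the summands of types $I\subseteq G$ into the blocks of the views in $G$. Since $\dim W_I\ge n-r$, the second statement follows.

For $q=2$, the modified right side of (9) equals $D$ when $G=\{1,2\}$, and $D-r_2(n-r_2)$ when $G=\{1\}$. The map $X(T)$ has rank $D$. Its blocks from view 2 factor through $(\mathbb R^n/S_2)^{r_2}$, so they have rank at most $r_2(n-r_2)$. Counting rows gives both inequalities, and $G=\{2\}$ is symmetric. ∎

If $\min_I\mu_I/\ln(n/\epsilon)\to\infty$, then $\lambda_I=(1+o(1))\mu_I$. Recall also that admissibility requires $m_i\ge r_i$. In this range, Theorem 3 gives the required numbers of columns for two views up to a factor $1+o(1)$, for all values of $\ell_1$ and $\ell_2$.

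## V. Deterministic and Probabilistic Guarantees for Unique Completability

Uniqueness follows when no single column is indispensable. The proof uses the stress argument of Connelly [20], which was applied to single-view completion in [6], [7], [21].

**Theorem 4.** Let Assumption 1 hold. Suppose $\Omega$ remains finitely completable at $\mu$ whenever any one column $j$ is reduced to $r_{i(j)}$ samples. Then $\Omega$ is uniquely completable at $\mu$.

*Proof.* By Lemma 1, for almost every $(V,T)$ the map $X(T)$ stays injective after any one block is deleted. Identify $M_j^*$ with the vectors supported on $\omega_j$ and orthogonal to $S_{i(j)}$. Every $y_j\in M_j^*$ then extends to a tuple $y\in\bigoplus_hM_h^*$ that annihilates $\operatorname{im}X(T)$. Such a tuple annihilates the image of $dF_\Omega$ at $(V,T)$.

By generic smoothness, for almost every $(V,T)$ this image is the whole tangent space, at $F_\Omega(V,T)$, of the Zariski closure of $\operatorname{im}F_\Omega$. Let $V'T'$ be any completion. The image of $dF_\Omega$ at $(V',T')$ lies in the same tangent space, so $y$ annihilates it too. Varying only $T'$ shows that $y_j\perp v'_k$ for all $k\in K_{i(j)}$.

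Since $j$ and $y_j$ were arbitrary, the classes of the $v'_k$ form an element of $\ker X(T)=0$. Hence $v'_k\in S_{I(k)}$ for every $k$. Column $j$ of $V'T'$ therefore lies in $S_{i(j)}$, where its samples determine it. So $V'T'=VT$. ∎

For simple patterns with all $e_j\le1$, Theorem 2 checks this hypothesis in polynomial time. Our other sufficient conditions imply it automatically.

**Theorem 5.** A pattern that passes the test at $\mu+\Delta_N$ is uniquely completable at $\mu$. Under the hypotheses of Theorem 3, the random pattern is uniquely completable at $\mu$ with probability at least $1-\epsilon$.

*Proof.* By Theorems 1(b) and 3, we may assume that the system of $(\Omega,V)$ is $(\mu+1)$-injective for some regular $V$. Choose $t$ with $X(t)$ injective. Group its entries into vectors $t_{Ij}\in\mathbb R^{\mu_I+1}$, and group the unknowns into linear maps $\phi_I:\mathbb R^{\mu_I+1}\to W_I$. Block $j$ of $X(t)\phi$ is then $\sum_IA_{jI}\phi_It_{Ij}$.

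Fix $j_0$. Choose surjections $\pi_I:\mathbb R^{\mu_I+1}\to\mathbb R^{\mu_I}$ with $\pi_It_{Ij_0}=0$, and set $T_{Ij}=\pi_It_{Ij}$. If all blocks of $X(T)\psi$ other than $j_0$ vanish, then $(\psi_I\pi_I)_I\in\ker X(t)$, so $\psi=0$. The system without block $j_0$ is thus $\mu$-injective. Lemma 1 and Theorem 4 apply. ∎

## VI. Numerical Comparisons

We use the setting of [1]: $n=500$, $m_1=m_2=50000$, $\epsilon=10^{-4}$, $r_1=r_2$ and $r\le100$. Take $\ell_i=r_i+3$. Then $\sqrt{2L}<5.75$, each private type has $\lambda_I<169$, and the shared type has $\lambda_I<252$.

For a single view, the right side of (9) is at most $500\cdot169+50\cdot252<150000$. For both views, it is at most $500(2\cdot169+252)<300000$. So $r_i+3$ samples per column give unique completability throughout this range, with probability at least $1-\epsilon$.

The table compares samples per column. The bound of [1, Theorem 3] is evaluated with natural logarithms.

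| $r$ | $r_1=r_2$ | Bound in [1] (finite) | Theorem 5 (unique) | Necessary |
|---|---|---|---|---|
| 40 | 30 | 185 | 33 | 31 |
| 60 | 40 | 185 | 43 | 41 |
| 100 | 75 | 188 | 78 | 76 |

## VII. Conclusions

For any number of views and any pattern, finite completability can be decided in deterministic polynomial time up to an additive logarithm in the multiplicities. For simple patterns, condition (8) decides it exactly and corrects the count of [1]. For two randomly sampled views with superlogarithmic multiplicities, the necessary counts are asymptotically sufficient, even for uniqueness. We have not determined the smallest gap that a deterministic polynomial-time test can achieve on all patterns.

## Appendix: The Logarithm in Lemma 3 Is Needed

Take one type, $\mu=2$, and $m=2h-1$. Let $W^*$ be the space of $SL_2$-invariant multilinear forms $f(u,\xi_1,\dots,\xi_m)$ on $(\mathbb R^2)^{2h}$. By Schur–Weyl duality, it is the irreducible representation of shape $(h,h-1)$ of the permutations of the $\xi_j$. Its dimension is the Catalan number $C_h$.

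Let $M_j^*\subseteq W^*$ consist of the forms divisible by $\det(u,\xi_j)$, and let $A_j$ be dual to the inclusion. Then $e=\dim M_j=C_{h-1}\le4^{h-1}$.

For generic $\xi$, evaluation of forms defines a nonzero linear map $\phi:\mathbb R^2\to W$ with $A_j\phi(\xi_j)=0$ for all $j$. So the system is not $2$-injective.

Put $\lambda=mC_{h-1}/C_h=(h+1)/2$. The function $\lambda\dim Y-\sum_j\dim A_jY$ is supermodular, so it has a unique largest maximizer. That subspace is invariant under permutations, and hence equals $0$ or $W$. The function vanishes at both, so $H(\lambda)$ holds.

Since $\lambda-2\ge\frac14\log_2e-1$, the loss in Lemma 3 is optimal up to a constant factor. This example is an abstract system, and we do not claim that it comes from a sampling pattern.
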